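# The Price of Keeping Only the Last Phase in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandit algorithms that cut time into phases and, in each phase, use only the data of the preceding one. Such algorithms admit confidence bounds with no extra factor of $\sqrt d$, and a recent paper looked for a phase-switching condition that would turn this into $\sqrt T$ regret. We show that no such condition exists for $d\ge3$, and we quantify what the best one achieves. The elliptical potential of $T$ vectors in dimension $d$ is $O(d\log T)$ when all data are kept. When only the last phase is kept, we prove that its worst-case value under the best schedule is $T^{\frac{d-1}{d+1}+o(1)}$ for every fixed $d$. The minimax regret has exponent $1-\frac2d+O(\frac{\log d}{d^2})$ in $T$, and it is already $\Omega(T^{2/3})$ with two arms in dimension three. The lower bounds hold even if all contexts are known in advance, and the upper bounds use this knowledge.

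## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks one of $K$ arms, each described by a vector in $\mathbb R^d$. The mean reward is an unknown linear function of that vector. Past rewards steer later choices, so regression on the whole history has dependent covariates, and the standard confidence bound pays an extra factor of $\sqrt d$ (Abbasi-Yadkori et al., 2011).

A simple way to remove the dependence is to freeze the decision rule during a phase, fit a model to that phase alone, and use it in the next phase. Anonymous (n.d.) proposed this phase-wise scheme for contexts chosen by an oblivious adversary. Let $B_m$ be the regularized Gram matrix of phase $m$. They bound the regret through
$$\sum_m \mathrm{tr}(B_{m-1}^{-1}B_m).\tag{1}$$
This sum is $O(d\log T)$ if every term is $O(d)$ and the determinants grow geometrically. They observe that the two requirements can conflict, and their AP-UCB algorithm then falls back on an estimator built from all past data.

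This raises a question: was the fallback needed, or would a better choice of switching times have been enough? In this paper we optimize over all switching times. The worst-case value of (1) turns out to be polynomial in $T$, with exponent exactly $(d-1)/(d+1)$. The loss also appears in the regret, for every rule that maps the last phase's estimate and Gram matrix to an arm.

### 1.1 Related works

With all data retained, regret $\tilde O(\sqrt{dT})$ is attainable for finitely many arms (Auer, 2002; Chu et al., 2011; Li et al., 2019). Han et al. (2020), Ruan et al. (2021) and Yu & Oh (2026) limit the number of updates but let the learner keep old data. Our restriction is the opposite one: updates are unlimited, and each discards the older data. Trace-based switching is used by Anonymous (n.d.), and by Zhou (2026) for cumulative matrices.

Fitting each phase separately is known to be harmless for a fixed arm set, where eliminated arms stay eliminated (Valko et al., 2014; Lattimore & Szepesvári, 2020). It is also harmless for i.i.d. contexts (Simchi-Levi & Xu, 2022). For arbitrary contexts we know of no earlier polynomial lower bound on (1), and of no unconditional sublinear upper bound.

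Our upper bound finds adjacent intervals that resemble each other by a pigeonhole argument over scales. We take this idea from selective prediction (Drucker, 2013; Qiao & Valiant, 2019).

### 1.2 Contributions

- We prove an elliptical potential lemma for learners that keep one phase. Its exponent $(d-1)/(d+1)$ is exact in every dimension (Theorem 3.2).
- We give a last-phase algorithm with regret $T^{1-1/a_d+o(1)}\sqrt{\log 2K}$, where $a_d\le d/2+O(\log d)$ (Theorem 4.1).
- We show that every last-phase algorithm has worst-case regret $\Omega(T^{1-1/\lfloor(d+3)/2\rfloor})$ (Theorem 4.3). The two regret exponents agree up to $O(d^{-2}\log d)$, but not exactly.

## 2 Problem formulation

At time $t\le T$, arm $i\le K$ has context $b_i(t)\in\mathbb R^d$. The learner pulls arm $a(t)$ and sees $r_{a(t)}(t)$. We assume the following.

**A1. Linear reward.** $r_i(t)=b_i(t)^\top\mu+\eta_i(t)$ for an unknown $\mu$.

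**A2. Bounded norms.** $\|b_i(t)\|_2\le1$ and $\|\mu\|_2\le1$.

**A3. Sub-Gaussian error.** The $\eta_i(t)$ are independent and $R$-sub-Gaussian.

**A4. Oblivious adversary.** All contexts are fixed before the first round.

The regret is $R(T)=\sum_t(\max_i b_i(t)^\top\mu-b_{a(t)}(t)^\top\mu)$. A *schedule* is a partition of the rounds into consecutive phases $P_1,\dots,P_M$, and we put $P_0=\emptyset$. Each phase is summarized by
$$B_m=I_d+\sum_{t\in P_m}b_{a(t)}(t)b_{a(t)}(t)^\top,\qquad \hat\mu_m=B_m^{-1}\sum_{t\in P_m}b_{a(t)}(t)\,r_{a(t)}(t).$$

**Definition 2.1.** A *last-phase algorithm* has two rules. Both may use $t$, a random seed, and all past and future contexts. The *switching rule* may also use the outer products $b_{a(s)}(s)b_{a(s)}(s)^\top$ of the chosen arms. In phase $m$, the *arm rule* may also use $B_{m-1}$ and $\hat\mu_{m-1}$.

This class contains the phase-wise UCB algorithm of Anonymous (n.d.) under any trace or determinant condition. We allow future contexts because AP-UCB also reads ahead: it selects the arms of a whole phase before deciding whether to pull them. The switching rule does not see rewards directly, since it could otherwise store old rewards in the phase lengths.

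Throughout, $d$ is fixed and $T\ge16$. We write $X\lesssim Y$ if $X\le \exp(c_d\sqrt{\log T}\log\log T)\,Y$, where $c_d$ depends only on $d$. The hidden factor is $T^{o(1)}$.

## 3 Proposed method

Section 3.1 reduces the estimation error to a confidence width. Section 3.2 determines how small the switching times can make the squared widths, and Section 3.3 gives the algorithm.

### 3.1 Parameter estimation

For $t\in P_m$, let $s_{t,i}=(b_i(t)^\top B_{m-1}^{-1}b_i(t))^{1/2}$. The next statement is the expectation form of Lemma 1 of Chu et al. (2011).

**Lemma 3.1.** *Suppose the rounds and arms of phase $m-1$ are chosen independently of its errors. Conditionally on these choices,*
$$\mathbb E\max_i|b_i(t)^\top(\hat\mu_{m-1}-\mu)|\le\alpha\max_i s_{t,i},\qquad \alpha=1+R\sqrt{2\log 2K}.$$

Indeed, the $i$-th error is a bias of size at most $s_{t,i}$ plus an $Rs_{t,i}$-sub-Gaussian variable.

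### 3.2 Phase-switching condition

Let $g_1,\dots,g_T$ be positive semidefinite $d\times d$ matrices of trace at most one. For an interval $J$, put $G(J)=\sum_{t\in J}g_t$ and $B(J)=I_d+G(J)$. The *potential* of a schedule is
$$Q=\sum_{m=1}^M\mathrm{tr}\big(B(P_{m-1})^{-1}G(P_m)\big).$$
If $g_t$ is the outer product of the chosen context, then $Q=\sum_t s_{t,a(t)}^2$, and (1) lies between $Q$ and $Q+dM$.

For $d\ge2$, a deterministic rule that does not read ahead can be forced to have $Q=T$. The adversary simulates the rule and shows $e_1$ in odd phases and $e_2$ in even phases. The best schedule does better.

**Theorem 3.2. Elliptical potential with one phase of memory.**

*(a) Every sequence $g_1,\dots,g_T$ has a schedule with $Q+M\lesssim T^{\frac{d-1}{d+1}}$.*

*(b) Let $s\ge2$ be an integer with $T\ge d\,s^{d+1}$. There are vectors $x_t$ of norm at most one such that, for $g_t=x_tx_t^\top$, every schedule has $Q\ge s^{d-1}/2$.*

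*A sketch of proof.* For (b), cycle through three long segments that use disjoint coordinates. A schedule must either switch inside every segment, and so meet each with no relevant data, or cross a whole segment blindly. Making one of the three segments a hard sequence in dimension $d-2$ turns an exponent $\beta$ into $1/(2-\beta)$.

For (a), call an interval a *plateau* if it has several parts with comparable Gram matrices. Switching inside a plateau loses little, because the new phase collects the same information again. From a plateau, two phases of cost $C$ suffice until the data outgrow it by a factor of about $C^2$ in two-dimensional determinant. We try to cross the sequence by moving between plateaus of increasing size. If an attempt fails, the interval it covered splits into a few pieces that are thin in two more directions, and we recurse on these. □

### 3.3 Algorithm

A good schedule is not enough for the UCB arm rule. Take the fixed arms $e_1,e_2,e_3/2$ and $\mu=e_3$, with ties broken by index. Each phase pulls a single arm, so one of the first two arms is always unseen and outranks the third. The regret is $T/2$ under every schedule.

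We therefore add exploration. By Kiefer & Wolfowitz (1960), there is a distribution $\nu_t$ on the arms such that $\Sigma_t=\sum_i\nu_t(i)b_i(t)b_i(t)^\top$ satisfies $b_i(t)b_i(t)^\top\preceq d\,\Sigma_t$ for all $i$.

**Algorithm 1** (Scheduled last-phase greedy). Input: an integer $L\ge1$.

1. Set $g_t=\Sigma_t/L$. Compute a schedule that minimizes
$$M+\sum_{m}\sum_{t\in P_m}\min\{1,\,L^2\,\mathrm{tr}(B(P_{m-1})^{-1}g_t)\}.\tag{2}$$
2. In each round $t\in P_m$, draw $a(t)\sim\nu_t$ with probability $1/L$. Otherwise pull $\arg\max_i b_i(t)^\top\hat\mu_{m-1}$.
3. At the end of $P_m$, compute $\hat\mu_m$ and discard all other reward data.

Step 1 is a shortest-path problem over pairs of consecutive switching times, so it takes polynomial time.

## 4 Regret analysis

Let $k_3=0$ and $k_j=k_{j-1}+2(1-3/j)$ for $j\ge4$. Let $a_d$ be the smaller of $d+2$ and $\min\{j:k_j\ge d\}$. Since $k_j\ge2j-6-6\log(j/3)$, we have $a_d\le d/2+3\log d+O(1)$.

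**Theorem 4.1. Regret of Algorithm 1.** *Under A1–A4, with $L=\lfloor T^{1/a_d}\rfloor$,*
$$\mathbb E R(T)\lesssim\big(1+R\sqrt{2\log 2K}\big)\,T^{1-1/a_d}.$$

*A sketch of proof.* Exploration costs $O(T/L)$ and makes $B_m$ dominate $B(P_m)$ up to a logarithm. Lemma 3.1 then bounds the remaining regret through (2), which the next lemma controls. □

**Lemma 4.2.** *For this $L$, the minimum of (2) is $\lesssim T/L$.*

No arm rule can do much better.

**Theorem 4.3. Regret of any last-phase algorithm.** *Let $k=\lfloor(d-1)/2\rfloor$, and let $L\ge1$ be an integer with $T\ge(2k+2)L^{k+2}$. For every last-phase algorithm there is an instance with $K=2$ and standard Gaussian errors on which*
$$\mathbb ER(T)\ge0.3\,L^{k+1}/\sqrt d .$$

For fixed $d$ this is $\Omega(T^{1-1/(k+2)})$. Taking $L=2$ gives regret of order $T/(\log T)^{3/2}$ in dimension $O(\log T)$. Complete proofs of all results are in the Appendix.

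## 5 Concluding remarks

Against oblivious contexts, a learner that keeps only its last phase pays a polynomial price, however it times its phases. Some memory of older phases, such as the fallback of AP-UCB, is therefore necessary for $\sqrt T$ regret in this scheme. We leave two questions open: the exact regret exponent for each $d$, and whether a randomized switching rule can match Theorem 3.2(a) without reading ahead.

## Broader Impact

The results are mathematical and involve no data or experiments. They suggest caution about systems that retrain only on their most recent batch when the inputs can change over time.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Adaptively phased algorithm for linear contextual bandits. Manuscript under review, n.d.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

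W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5, 2013.

Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

M. Marcus and L. Lopes. Inequalities for symmetric functions and Hermitian matrices. *Canadian Journal of Mathematics*, 9, 1957.

M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.

Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.

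D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47, 2022.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

M. Valko, R. Munos, B. Kveton, and T. Kocák. Spectral bandits for smooth graph functions. *ICML*, 2014.

S. Yu and M. Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984, 2026.

X. Zhou. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644, 2026.

## A Appendix

### A.1 Preliminaries

We use two published inequalities.

**(ML)** (Marcus & Lopes, 1957.) Let $E_l(X)$ be the $l$-th elementary symmetric function of the eigenvalues of $X$. For $X,Y\succeq0$ and $1\le l\le d$,
$$E_l(X+Y)^{1/l}\ge E_l(X)^{1/l}+E_l(Y)^{1/l}.$$
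Since $\det(I+X)=\sum_{l=0}^dE_l(X)$, the function $\det(I+X)-1$ is superadditive and at least $\mathrm{tr}X$.

**(MC)** (Tropp, 2012.) If independent matrices $0\preceq X_t\preceq I_d/\gamma$ satisfy $\sum_t\mathbb EX_t=I_d$, then $\sum_tX_t\succeq I_d/2$ with probability at least $1-de^{-\gamma/8}$.

**Continuous time.** Let round $t$ occupy $(t-1,t]$. Put $g(s)=g_{\lceil s\rceil}$ and $G(J)=\int_Jg$, and allow real switching times. For a parameter $\Lambda\ge1$, a phase $P$ charged against a matrix $B$ *costs*
$$1+\int_P\min\{1,\Lambda\,\mathrm{tr}(B^{-1}g(s))\}\,ds .$$
In a schedule, $P_m$ is charged against $B(P_{m-1})$. Let $F_\Lambda(J)$ be the infimum of the total cost over schedules of $J$, and write $F=F_1$. Because $B(P)\succeq I_d$, concatenating schedules shows that $F_\Lambda$ is subadditive over partitions.

Rounding all switching times down at most doubles the cost. Indeed, a rounded phase $\tilde P$ satisfies $B(P)\preceq B(\tilde P)+I_d\preceq2B(\tilde P)$, and all its rounds except possibly the first lie in $P$. Empty phases can be deleted at no cost. So it suffices to bound $F_\Lambda$.

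**Gauges.** Let $\sigma_1(J)\ge\dots\ge\sigma_d(J)$ be the eigenvalues of $B(J)$. Put
$$\tau_k(J)=\prod_{i>k}\sigma_i(J),\qquad D(J)=\tau_0(J)=\det B(J).$$
We call the $\sigma_i$ and $\tau_k$ *gauges*. A gauge is continuous in the endpoints of $J$, nondecreasing under inclusion, and equal to $1$ on empty intervals. It is at most $D(J)\le(1+T)^d$. In Sections A.1–A.3 we assume $d\ge2$.

For intervals $V\subset H$, let $\rho(V,H)$ be the product of the two largest eigenvalues of $B(V)^{-1}B(H)$.

**Lemma A.1.** *We have $\rho(V,H)\le D(H)/D(V)$. For $2\le k\le d$,*
$$\rho(V,H)\,\tau_{k-2}(V)\le(1+|H|)^2\,\tau_k(H).$$

*Proof.* All eigenvalues of $B(V)^{-1}B(H)$ are at least one, which gives the first claim.

Write $\det_U$ for the determinant of a quadratic form restricted to a subspace $U$. By interlacing, $\tau_k(J)=\min_{\dim U=d-k}\det_UB(J)$. Let $W$ attain this minimum for $H$. Choose $U$ of dimension $d-k+2$ containing $W$ and two leading eigenvectors of $B(V)^{-1}B(H)$.

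On $U$, the eigenvalues of $B(H)$ relative to $B(V)$ are at least one, and the two largest have product $\rho(V,H)$. Hence
$$\rho(V,H)\,\tau_{k-2}(V)\le\rho(V,H)\det\nolimits_UB(V)\le\det\nolimits_UB(H)\le(1+|H|)^2\det\nolimits_WB(H).$$
The last step is Fischer's inequality together with $B(H)\preceq(1+|H|)I_d$. □

### A.2 Plateaus

Set
$$\kappa=e^{\sqrt{\log T}},\quad q=\lceil\log_2(1+T)\rceil+5,\quad h=\Big\lceil \frac{d\log(1+T)}{\log\kappa}\Big\rceil,\quad N_*=q^h .$$
All four numbers are $\lesssim1$.

A *plateau* is an interval $V$ cut into $q$ consecutive parts $X$, each with $B(X)\succeq B(V)/\kappa$. Its *exit* is the left end of its last part. An empty interval is a plateau.

We say that $V$ *reaches* time $e$ *within cost* $C$ if the time from its exit to $e$ can be covered by at most $q-2$ phases of total cost at most $C$, the first being charged against $B(V)/\kappa$.

**Lemma A.2.** *Any $N_*$ consecutive intervals contain a plateau each of whose parts is a union of one or more of them.*

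*Proof.* Let $V$ be their union, and divide them into $q$ equally numerous consecutive groups. If each group $X$ has $D(X)\ge D(V)/\kappa$, then $B(X)\preceq B(V)$ implies $B(V)\preceq\kappa B(X)$, and we are done. Otherwise repeat inside a group with $D(X)<D(V)/\kappa$. This cannot happen $h$ times, since $1\le D\le\kappa^h$. □

**Lemma A.3.** *A plateau $V\subset H$ reaches the end of $H$ within cost $\lesssim\Lambda\sqrt{\rho(V,H)}$.*

*Proof.* Put $B=B(V)$ and $\rho=\rho(V,H)$. Let $Y_1$ start at the end of $V$ and stop when $\mathrm{tr}(B^{-1}G(Y_1))=d\sqrt\rho$, or at the end of $H$ if that comes first. Let $Y_2$ be the rest of $H$, and put $B'=B+G(Y_1)$. We claim that
$$\mathrm{tr}(B'^{-1}G(Y_2))\le d\sqrt\rho .$$

Suppose not. Then both traces are at least $d\sqrt\rho$. Taking leading relative eigenvectors gives vectors with $v_iv_i^\top\preceq G(Y_i)$, $v_1^\top B^{-1}v_1\ge\sqrt\rho$ and $v_2^\top B'^{-1}v_2\ge\sqrt\rho$. Since $B+v_1v_1^\top\preceq B'$, the matrix determinant lemma gives
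$$\det(B+v_1v_1^\top+v_2v_2^\top)\ge(1+\sqrt\rho)^2\det B .$$
This matrix is an update of $B$ of rank at most two, and it is dominated by $B(H)$. Its determinant is therefore at most $\rho\det B$, a contradiction.

Now use two phases. The first is the last part of $V$ followed by $Y_1$, and it costs at most $1+\Lambda\kappa(d+d\sqrt\rho)$. Its matrix dominates $B'/\kappa$, so the second phase $Y_2$ costs at most $1+\Lambda\kappa d\sqrt\rho$. □

A better bound holds when the data are nearly planar. We need it only for even $d$.

**Lemma A.4.** *Let $\Lambda=1$. Suppose that the restriction of $G(H)$ to some $(d-2)$-dimensional subspace $W$ has trace at most one. Then a plateau $V\subset H$ reaches the end of $H$ within cost $\lesssim\sqrt{(1+|H|)/\sigma_2(V)}$.*

*Proof.* **Reduction to the plane.** For $J\subset H$, let $A(J)$ be the restriction of $B(J)$ to the plane $W^\perp$. Write $z=z'+z''$ with $z'\in W^\perp$ and $z''\in W$. Each of $z^\top G(J)z$ and $z'^\top G(J)z'$ is at most twice the other plus $2\|z''\|^2$. So $B(J)$ and $A(J)\oplus I_W$ agree within a factor of three. In particular, a phase $P'$ after $P$ costs $\lesssim1+\mathrm{tr}(A(P)^{-1}A(P'))$.

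**Chunks.** Let $p_0\ge1$ be the smaller eigenvalue of $A$ on the last part of $V$, so that $p_0\gtrsim\sigma_2(V)$. Put $y=\sqrt{(1+|H|)/p_0}\ge1$ and $\ell=p_0y$. Call the trace of $G(J)$ on the plane the *mass* of $J$. The mass of $H$ is at most $\ell y$.

Cut the portion of $H$ after $V$ into at most $y+1$ *chunks* of mass $\ell$, the last possibly incomplete. Divide each complete chunk into $N_*$ intervals of equal mass. Lemma A.2 gives a plateau $U$ in that chunk, of mass at least $\ell/N_*$. Let $u$ be a leading unit eigenvector of $A(U)$, and let $v\perp u$ be a unit vector in the plane. Every part $X$ of $U$ satisfies
$$A(X)\succeq\frac{\ell}{2\kappa N_*}uu^\top .$$

Call $v^\top G(Y)v$ the *energy* of an interval $Y$, and put $\Gamma=12\kappa N_*$. We claim:

(∗) If a phase $P$ contains a part $X$ of $U$ and a disjoint interval $Y$ of mass at most $\ell$ and energy $\epsilon$, then $A(P)\succeq(2\epsilon/\Gamma)I_2$.

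To see this, take a unit vector $z=z_1u+z_2v$. Then $z_2^2\epsilon\le2z^\top G(Y)z+2z_1^2\ell$ and $z_1^2\epsilon\le z_1^2\ell$. Adding gives
$$\epsilon\le2z^\top G(Y)z+3\ell z_1^2\le6\kappa N_*\,z^\top A(P)z .$$

**The schedule.** The first phase runs to the exit of the plateau in the first chunk, or to the end of $H$ if no chunk is complete. It costs $\lesssim1+\ell/p_0\lesssim y$, and it has $A\succeq p_0I_2$.

Suppose now that a phase $P$ with $A(P)\succeq pI_2$, where $p\ge p_0$, has ended at the exit of a chunk's plateau $U$ and contains a part of $U$. Measure energy in the direction $v$ of $U$. Count it separately in each chunk, starting from the end of $U$. The next phase stops at the earliest of:

1. the end of $H$;
2. the moment when the current chunk has accumulated energy $\Gamma py$;
3. the exit of the plateau in the chunk that follows the first chunk of energy at least $\Gamma p$.

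The last part of $U$ contributes $\lesssim1$ to the cost of this phase. The remainder has mass at most $\ell y$ and energy at most $(y+1)\Gamma p+2\Gamma py$. Since $A(P)\gtrsim\ell uu^\top+p\,vv^\top$ in the semidefinite order, the phase costs $\lesssim y$.

In case 1 we are done. In case 2, (∗) gives $A\succeq\ell I_2$ for the new phase, so one more phase of cost $\lesssim y$ finishes $H$. In case 3, (∗) returns us to the same situation with $2p$ in place of $p$. As $p\le1+T$, we use at most $\log_2(1+T)+3\le q-2$ phases. □

**Lemma A.5.** *Fix $C\ge1$ and one or two gauges. Every interval $J$ can be cut into consecutive intervals, called failed attempts, followed by one interval with $F_\Lambda\lesssim C+\Lambda$. Every failed attempt $H$ has $|H|\ge C/2$. For each chosen gauge $f$, it contains a plateau $V$ such that*

*(i) $V$ does not reach the end of $H$ within cost $C$;*

*(ii) $H$ splits into $\lesssim1$ intervals $Y$, called pieces, with $f(Y)\le2f(V)$.*

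*Proof.* An attempt begins at the first uncovered time $s$, with the empty plateau $V_0$ at $s$. Given $V_0,\dots,V_i$, let $e_i$ be the supremum of the times in $J$ that one of them reaches within cost $C$. Consider the plateaus $U$ that

- start at or after the end of $V_i$,
- end strictly before $e_i$, and
- satisfy $f(U)\ge2\max_{j\le i}f(V_j)$ for some chosen gauge $f$.

If there is such a plateau, let $V_{i+1}$ be one that ends earliest. It exists by compactness. Each step doubles the record of a gauge, so the process stops after $O(d\log T)$ steps. Let $e$ be the last $e_i$.

**Arriving at a plateau.** Say that a schedule starting at $s$ *arrives* at $V$ if its last phase contains a part of $V$ and ends at the exit of $V$. The empty schedule arrives at $V_0$.

For each $i$, some $V_j$ with $j\le i$ reaches the end of $V_{i+1}$ in at most $q-2$ phases. One of the first $q-1$ parts of $V_{i+1}$ therefore lies within one of these phases. Stop that phase at the end of this part. If necessary, add one more phase up to the exit of $V_{i+1}$, at cost at most $1+\Lambda\kappa d$. By induction, we can arrive at every $V_i$ at cost $\lesssim C+\Lambda$.

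**Success.** Suppose $e+\frac12$ is at least the right end of $J$. Arrive at a $V_j$ that reaches a time at least $e-\frac12$, continue to that time, and finish with a phase of cost at most two. This gives the final interval.

**Failure.** Otherwise let $H=(s,e+\frac12]$, and begin a new attempt at its end. No $V_j$ reaches the end of $H$ within cost $C$. Also $V_0$ reaches $s+C-1$ with one phase, so $|H|\ge C/2$.

Given $f$, let $V$ be the $V_j$ with the largest value of $f$. Then (i) holds. The right ends of the $V_j$ cut $(s,e]$ into $O(d\log T)$ stretches. By construction, no stretch contains a plateau that has $f\ge2f(V)$ and ends strictly before the stretch does.

Cut each stretch greedily into pieces with $f=2f(V)$ and a remainder. There are at most $N_*$ pieces in total, since otherwise Lemma A.2 would give such a plateau among the first $N_*$. Finally, $(e,e+\frac12]$ has $f\le D\le\exp(1/2)<2$. This proves (ii). □

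By (i) and Lemma A.3, the plateau $V$ of a failed attempt satisfies
$$\rho(V,H)\gtrsim(C/\Lambda)^2.\tag{3}$$

### A.3 Proof of Theorem 3.2(a)

We prove that for $1\le k\le d$ and every interval $J$, with $n=1+|J|$,
$$F(J)^{k+1}\lesssim n^{k-1}\tau_k(J).\tag{4}$$
For $\Lambda=1$ the truncation in the cost is inactive, so the cost of a schedule is $Q+M$. The theorem is then the case $k=d$. For $d=1$, add a zero coordinate and take $k=1$.

**The case $k=1$.** Apply Lemma A.5 with the gauge $D$. In a failed attempt, summing traces over the pieces gives $\sigma_1(H)\le1+\mathrm{tr}\,G(H)\lesssim D(V)$. By (3) and Lemma A.1,
$$C^2\lesssim D(H)/D(V)\lesssim\tau_1(H)\le\tau_1(J).$$
The hidden factors do not depend on $C$. Hence for some $C\lesssim\sqrt{\tau_1(J)}$ no attempt fails, and $F(J)\lesssim C$.

**The case $k=2$.** Let $C=(n\tau_2(J))^{1/3}$, and apply Lemma A.5 with the gauges $D$ and $\sigma_2$. Let $W$ be spanned by eigenvectors for the $d-2$ smallest eigenvalues of $B(J)$, and put $w(Y)=\det_WB(Y)$. Then $\tau_2(Y)\le w(Y)$ and $w(J)=\tau_2(J)$. By (ML), $w-1$ is superadditive. We treat two kinds of failed attempts.

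*Attempts with $w(H)<2$.* The trace of $G(H)$ on $W$ is less than one. Use the plateau and pieces of the gauge $\sigma_2$. By (i) and Lemma A.4, $\sigma_2(V)\lesssim|H|/C^2$. By the case $k=1$, each piece satisfies
$$F(Y)\lesssim\sqrt{\sigma_2(Y)\tau_2(Y)}\lesssim\sigma_2(V).$$
So these attempts cost $\lesssim n/C^2\le C$ in total.

*Attempts with $w(H)\ge2$.* Superadditivity gives $\sum_Hw(H)\le2\tau_2(J)$. Use the plateau and pieces of the gauge $D$. By (3) and Lemma A.1, each piece has $D(Y)\lesssim w(H)|H|^2/C^2$. Since $\tau_1^2\le D\,\tau_2$, the case $k=1$ gives
$$F(Y)\lesssim\big(D(Y)\tau_2(Y)\big)^{1/4}\lesssim\sqrt{w(H)|H|/C}.$$
By Cauchy–Schwarz, these attempts cost $\lesssim\sqrt{\tau_2(J)\,n/C}=C$ in total.

Adding the final interval gives $F(J)\lesssim C$.

**From $k-2$ to $k$, for $k\ge3$.** Let $C=(n^{k-1}\tau_k(J))^{1/(k+1)}$, and apply Lemma A.5 with the gauge $\tau_{k-2}$. By (3) and Lemma A.1, each piece $Y$ of a failed attempt $H$ has
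$$\tau_{k-2}(Y)\lesssim\tau_k(J)|H|^2/C^2 .$$
The induction hypothesis gives
$$F(Y)^{k-1}\lesssim|H|^{k-1}\tau_k(J)/C^2=(C|H|/n)^{k-1}.$$
Thus $F(H)\lesssim C|H|/n$. Summing over the attempts and adding the final interval gives $F(J)\lesssim C$. □

### A.4 Proof of Lemma 4.2

Suppose first that $a_d=d+2$. Merge each $L$ consecutive matrices $g_t$ into one, which has trace at most one. Theorem 3.2(a) shows that the minimum of (2) is $\lesssim L^2(T/L)^{(d-1)/(d+1)}$. This is at most $T/L$, because $L^{d+1}\le T/L$.

Otherwise $d\ge2$ and $k_{a_d}\ge d$. Put $\Lambda=L^2$. We show by induction on $3\le j\le a_d$ that, whenever $n\ge L^j$ and $|J|\le n$,
$$F_\Lambda(J)\lesssim\frac nL\,\omega,\qquad\text{where }\ \omega=1+\frac{D(J)}{n^{k_j}}.\tag{5}$$
The lemma is the case $j=a_d$ and $n=T$, since $D\le(1+T)^d$.

For $j=3$, a single phase costs at most $1+L^2\mathrm{tr}\,G(J)\le L^2D(J)$, which proves (5).

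For $j\ge4$, apply Lemma A.5 with the gauge $D$ and $C=n/L\ge\Lambda$. The final interval costs $\lesssim n/L$, and there are at most $2L$ failed attempts. Sort them into $O(d\log T)$ classes according to the dyadic range of $D(H)$. Fix a class of $N$ attempts with $D(H)\in[D_0,2D_0)$, and put $n'=2n/N\in[n/L,2n]$. We claim that
$$D_0\lesssim\omega\,(n')^{k_j}.\tag{6}$$

At least $N/2$ attempts in the class have length at most $n'$. Hence there is an $l\in\{0,\dots,d\}$ such that at least $N/(2d+2)$ of these have $E_l(G(H))\ge D_0/(d+1)$.

- If $l\le k_j$, then $D_0\lesssim(n')^l\le(n')^{k_j}$.
- If $l>k_j$, then (ML) gives $\omega n^{k_j}\ge D(J)\gtrsim N^lD_0\ge N^{k_j}D_0$.

Both cases give (6). By (3), Lemma A.1 and $L^3\le n^{3/j}$, every piece $Y$ in the class satisfies
$$D(Y)\lesssim D_0\,(L^3/n)^2\le D_0\,n^{-2(1-3/j)}\lesssim\omega\,(n')^{k_{j-1}}.$$

Cut the pieces further into $\lesssim N$ intervals in total, each of length at most $n'$. Since $n'\ge L^{j-1}$, the induction hypothesis bounds the cost of each by $\lesssim\omega n'/L$. The class therefore costs $\lesssim\omega n/L$. Summing over the classes proves (5). □

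### A.5 Proof of Theorem 4.1

Let $X_t=b_{a(t)}(t)b_{a(t)}(t)^\top$ in exploration rounds, and $X_t=0$ otherwise. These matrices are independent, with mean $g_t$.

Fix a phase $P_m$. Put $\gamma=\lceil8\log(dT)\rceil$ and $A=\gamma I_d+G(P_m)$. Apply (MC) to the matrices $A^{-1/2}X_tA^{-1/2}$ for $t\in P_m$, together with $\gamma$ copies of $A^{-1}$. With probability at least $1-1/T$,
$$\gamma B_m\succeq\gamma I_d+\sum_{t\in P_m}X_t\succeq A/2\succeq B(P_m)/2 .$$

For $t\in P_{m+1}$, put $z_t=\mathrm{tr}(B(P_m)^{-1}g_t)$. On the event above, $b_i(t)b_i(t)^\top\preceq dLg_t$ gives $s_{t,i}^2\le2\gamma dLz_t$ for every arm. The same bound holds trivially in the first phase.

The schedule is deterministic, and the arms of a phase do not depend on its errors. So Lemma 3.1 applies. A greedy round loses at most twice the largest prediction error, and no round loses more than two. Hence the expected regret of round $t$ is at most
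$$\frac2L+\frac2T+2\alpha\sqrt{2\gamma d}\,\min\{1,\sqrt{Lz_t}\}.$$
By the AM–GM inequality, $\min\{1,\sqrt{Lz_t}\}\le1/L+\min\{1,L^2z_t\}$. Summing over $t$ and applying Lemma 4.2 gives $\mathbb ER(T)\lesssim\alpha T/L$. □

### A.6 Proofs of Theorems 3.2(b) and 4.3

In this section time is discrete, $g_t=x_tx_t^\top$, and each $x_t$ is a multiple of a standard basis vector. Unused rounds at the end receive zero vectors.

For $t\in P_m$, let $v_t$ be the diagonal entry of $G(P_{m-1})$ in the coordinate of $x_t$. A *charge* assigns round $t$ a nonnegative amount that depends only on $\|x_t\|$ and $v_t$. Let $\Delta$ be its value when $\|x_t\|=1$ and $v_t=0$.

**Lemma A.6.** *Suppose a sequence $Z_0$ contains $n_0$ unit vectors, and each of its schedules has total charge at least $c\Delta n_0/L$, where $c\le1$. Then there is a sequence $Z_k$ of length $(|Z_0|+2kn_0)L^k$, using $2k$ further coordinates, each of whose schedules has total charge at least $c\Delta n_0L^{k-1}$.*

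*Proof.* Put $n_j=n_0L^j$. Build $Z_j$ by repeating the following three segments $L$ times:

1. a copy of $Z_{j-1}$;
2. $n_{j-1}$ copies of a new basis vector;
3. $n_{j-1}$ copies of a second new basis vector.

All repetitions use the same two new vectors. Each segment contains at least $n_{j-1}$ unit vectors, and any three consecutive segments use disjoint coordinates. The length formula follows from $|Z_j|=L|Z_{j-1}|+2n_j$. We show by induction that the charge is at least $c\Delta n_j/L$.

Call a segment *split* if it is not contained in one phase. Suppose all segments before a segment $S$ are split. Then the phase containing the first round of $S$, and the phase before it, lie within $S$, the two preceding segments, and later rounds. Before $S$ begins, these two phases therefore contain no vector in the coordinates of $S$. So $S$ is charged exactly as it would be on its own under the induced schedule.

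If some segment is not split, the first such segment has $v_t=0$ throughout. Its charge is at least $\Delta n_{j-1}\ge c\Delta n_j/L$. If every segment is split, each of the $L$ copies of $Z_{j-1}$ has charge at least $c\Delta n_{j-1}/L$, which gives the same total. □

*Proof of Theorem 3.2(b).* Use unit vectors and the charge $1/(1+v_t)$, whose total is $Q$. Here $\Delta=1$. Let $L=s^2$.

For $d=2k+1$, let $Z_0$ consist of $n_0=s^2$ copies of $e_1$. Its first round has charge one. Lemma A.6 with $c=1$ gives $Q\ge s^{d-1}$ on a sequence of length $ds^{d+1}$.

For $d=2k+2$, let $Z_0$ consist of $s$ blocks of length $s^2$ that alternate between $e_1$ and $e_2$. Thus $n_0=s^3$. Suppose that some schedule has $Q\le s/2$. Call a block *fresh* if its vector has not occurred earlier in the phase containing its first round, or in the preceding phase. The first block is fresh.

In a fresh block, the first phase pays one per round, so it covers at most $s/2$ rounds of the block. The next phase pays at least $1/(1+s/2)$ per round, so it covers at most $(s/2)(1+s/2)$ rounds of the block. Since $s+s^2/4<s^2$, two phases start inside the block, and the next block is fresh as well. Every block thus has charge at least one, so $Q\ge s$, a contradiction.

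Lemma A.6 with $c=1/2$ now gives $Q\ge s^{d-1}/2$ on a sequence of length $(d-1)s^{d+1}$. □

*Proof of Theorem 4.3.* Offer the arms $x_t$ and $-x_t$. Let the coordinates of $\mu$ be independent and uniform on $\{-\Delta,\Delta\}$, where $\Delta=1/\sqrt d$. Condition on the algorithm's seed. Both arms have the same outer product, so the schedule and all the $B_m$ are now deterministic.

If the algorithm pulls $\xi_tx_t$ with $\xi_t\in\{\pm1\}$, then
$$b_{a(t)}(t)\,r_{a(t)}(t)=x_t\big(x_t^\top\mu+\xi_t\eta_{a(t)}(t)\big).$$
By symmetry, the variables $\xi_t\eta_{a(t)}(t)$ are i.i.d. standard Gaussian and independent of $\mu$.

Let $t\in P_m$, and suppose $x_t$ is a multiple of $e_i$. Given $\mu$, the $i$-th coordinate of $B_{m-1}\hat\mu_{m-1}$ has law $N(v_t\mu_i,v_t)$. The other coordinates are independent of this coordinate and of $\mu_i$. So any arm rule picks the wrong sign with probability at least $\Phi(-\Delta\sqrt{v_t})$, where $\Phi$ is the standard normal distribution function. The expected regret of round $t$ is therefore at least the charge
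$$2\Delta\|x_t\|\,\Phi(-\Delta\sqrt{v_t}).$$

Let $Z_0$ consist of $L^2$ copies of $e_1/L$ followed by $n_0=L^2$ copies of $e_1$. In its first half $v_t\le1$ under every schedule, so its charge is at least $2\Phi(-1)\Delta L\ge0.3\Delta n_0/L$.

Lemma A.6 gives a sequence of length $(2k+2)L^{k+2}$, in dimension $2k+1\le d$, on which the regret averaged over $\mu$ is at least $0.3\Delta L^{k+1}$. This sequence does not depend on the seed. Averaging over the seed and choosing the worst $\mu$ completes the proof. □
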